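# Random or Round-Robin? Consensus Limits of Asynchronous Sparse Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous sparse averaging keeps model replicas together by exchanging a fraction $p$ of the weights at each step and applying the result $\tau$ steps later. We ask whether the subsets need to be random, and answer by finding the largest learning rate at which any mean-preserving linear protocol can keep the consensus error bounded. For losses with curvature in $[-\rho,L]$, we determine this limit *exactly* for deterministic protocols in high dimension. It is of order $1/((\tau+1/p)\sqrt{\rho L})$, and round-robin averaging with a new delay correction attains it. For randomized protocols the limit is of order $1/(\rho/p+\tau\sqrt{\rho L})$, with matching upper and lower bounds. On nearly convex losses, random subsets therefore allow *quadratically more compression* than any deterministic protocol, but they do not reduce the cost of delay.

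## 1 Introduction

Training over slow links requires replicas to communicate little and to keep computing while they do so. AsyncMesh [1] meets both requirements by averaging a random 5% of the weights in the background. Other methods visit fixed blocks of weights in turn [2, 3]. Round-robin looks like the safer choice, because no coordinate ever waits long.

The analysis of AsyncMesh requires a learning rate proportional to $p$, and leaves the tightness of this condition open. Its experiments use the same learning rate for every $p$. This suggests a broader question: *with a given bandwidth and delay, how large a learning rate can any averaging protocol support, and does randomness matter?*

The answer depends on two curvatures, the smoothness $L$ and the largest negative curvature $\rho$. Picture replicas descending a valley whose flat direction twists. Negative curvature enlarges their disagreement at rate $\eta\rho$. The valley walls can turn the disagreement through a constant angle in $N$ steps while damping it at a rate of only about $1/(\eta LN^2)$. So if some direction is certain to go uncorrected for $N\gg1/(\eta\sqrt{\rho L})$ steps, the disagreement can keep escaping into it. Every deterministic protocol has such directions with $N\approx\tau+1/p$. With random subsets, only $N=\tau$ is certain.

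Our contributions are the following.

- We find the exact consensus limit for deterministic protocols, including adaptive low-rank sketches with unlimited memory, and give a round-robin method that attains it.
- We find the limit for randomized protocols up to a constant factor. At $\eta=1/L$ and $\tau=0$, randomness lowers the required subset size from $\Theta(\sqrt{\rho/L})$ to $\Theta(\rho/L)$.
- We prove nonconvex convergence, without bounded gradients, for learning rates up to a constant fraction of the randomized limit.

## 2 Preliminaries

### 2.1 Problem Setup: Weakly Convex Losses

As in the theory of [1], we study the data parallel axis with SGD and i.i.d. data. Fix $0<\rho\le L$ and a learning rate $0<\eta\le1/L$. A loss $f:\mathbb R^d\to\mathbb R$ is *admissible* if it is bounded below and both $f+\frac\rho2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Taking $\rho=L$ gives all $L$-smooth losses that are bounded below.

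There are $m\ge2$ replicas with a common initial point $w^0$. At step $t\ge1$, replica $i$ computes
$$\hat w_i^t=w_i^{t-1}-\eta\,g_i^{t-1}.$$
Given the past, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$, where $\sigma>0$.

### 2.2 Averaging Protocols

Each replica may communicate $k=pd$ numbers per step. We assume that $H=1/p$ is an integer. At step $t$, replica $i$ submits $C_ty_i^t$ to an all-reduce, where $C_t\in\mathbb R^{k\times d}$ and $y_i^t$ is a linear combination, with scalar coefficients, of its iterates so far. The average returns $\tau$ steps later and reveals the *discrepancy* $a_i^t=C_t(y_i^t-\bar y^t)$. The replica ends step $t$ with
$$w_i^t=\hat w_i^t-c_i^t,\qquad c_i^t=\sum_{s\le t-\tau}D_{t,s}\,a_i^s.\tag{1}$$

All matrices and coefficients are common to the replicas. Those defining message $t$ may be any measurable functions of the earlier discrepancies, and $D_{t,s}$ may be any measurable function of the discrepancies up to step $t-\tau$. A *randomized* protocol may also use a shared seed, independent of the loss and the data.

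Sparse averaging takes $y_i^t=\hat w_i^t$ and lets $C_t$ select $k$ coordinates. In that case we write $\Pi_t$ for the coordinate projection and regard $a_i^t$ as a vector in $\mathbb R^d$. The *delta rule* $c_i^t=a_i^{t-\tau}$ is AsyncMesh with EMA coefficient 1, and is the merge used in [4, 5]. For $\tau=0$ and random subsets it is SPARTA [6].

The corrections in (1) sum to zero, so the mean $\bar w^t$ retains all local progress. Some such restriction is needed, since discarding every update gives perfect consensus. It excludes rules that move the mean, including the EMA rule with coefficient below 1.

The consensus error is $\|\Delta^t\|^2=\sum_i\|w_i^t-\bar w^t\|^2$. Let
$$\mathcal E_T=\sup\ \frac1T\sum_{t=1}^T\mathbb E\|\Delta^t\|^2,$$
with the supremum over admissible losses, gradient oracles and initial points. A protocol **keeps consensus** if $\mathcal E_T$ is bounded in $T$. It **loses consensus** if $\mathcal E_T$ grows at least exponentially.

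## 3 Our Method: Averaging up to the Consensus Limit

Define
$$\alpha=1-\tfrac\eta2(L-\rho),\qquad\beta=\tfrac\eta2(L+\rho).$$
Since $\beta\le\alpha\le1<\alpha+\beta$, there is a triangle with sides $1,\alpha,\beta$. Let $\gamma$ be its angle opposite the side $1$, and $\omega$ its angle opposite $\beta$. The *critical window* is
$$N_\star=\frac\gamma\omega,\qquad\text{which satisfies}\qquad\frac1{\sqrt2\,\eta\sqrt{\rho L}}\le N_\star\le\frac\pi{\eta\sqrt{\rho L}}.\tag{2}$$

### 3.1 Round-Robin Averaging with Worst-Case Delay Correction

Split the coordinates into $H$ equal blocks and send them cyclically. Put $b_n=\sin(\gamma-(n-1)\omega)$, set $\nu_i^t=0$ for $t\le0$, and use
$$\nu_i^t=\Pi_t\Big(a_i^t-\sum_{n=1}^{\tau}\frac{b_{\tau-n}}{b_\tau}\,\nu_i^{t-n}\Big),\qquad c_i^t=\frac{b_0}{b_\tau}\,\nu_i^{t-\tau}.\tag{3}$$
Here $\nu_i^t$ is the part of the discrepancy that earlier messages in flight do not explain. The rule assumes that this part evolves in the most harmful way during the delay, and subtracts the result. When $\tau<H$, it is the delta rule multiplied by $b_0/b_\tau$.

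### 3.2 Random Averaging with Damped Delay Correction

Draw an independent uniform subset of size $k$ at each step, and use
$$c_i^t=\frac HK\,a_i^{t-\tau},\qquad K=2H+6\tau+6\eta L\tau^2.\tag{4}$$

### 3.3 Theoretical Insights

For deterministic protocols, bandwidth and delay enter only through $N=\tau+1/p-1$.

**Theorem 1 (Round-robin is the optimal deterministic protocol).** *If $N<N_\star$, protocol (3) keeps consensus. If $N>N_\star$ and $k\ge2N$, every deterministic protocol loses consensus.*

*Proof outline.* We expand the disagreement in sinusoidal waves, each cancelled by one correction, and derive an exact energy identity. For the converse, we keep moving the disagreement into directions that the next $H-1$ messages cannot see. Full proofs are in Appendices A.2 and A.3.

For $\rho=L$, the condition $N<N_\star$ reads $\eta L<2\sin\frac{\pi}{4N+2}$. For fixed $\rho,L$ and $N\to\infty$, it reads
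$$\eta<(1+o(1))\,\frac{2\arctan\sqrt{L/\rho}}{N\sqrt{\rho L}}.\tag{5}$$

For randomized protocols, the relevant quantity is instead
$$\chi=\eta\Big(\frac\rho p+\tau\sqrt{\rho L}\Big).$$

**Theorem 2 (Random subsets keep consensus).** *If $\chi\le1/50$, protocol (4) satisfies $\mathcal E_T\le3mK\eta^2\sigma^2$ for all $T$. Moreover, for every admissible $f$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar w^t)\|^2\le\frac{2(f(w^0)-\inf f)}{\eta T}+\frac{\eta L\sigma^2}m+3K\eta^2L^2\sigma^2.$$

*Proof outline.* A subset affects no iterate until its average returns, so in expectation the correction acts equally in every direction. The movement of the disagreement during the delay is charged to the damping that accompanies it. The full proof is in Appendix A.4.

**Theorem 3 (No protocol does better).** *Let $d>\tau$. Every randomized protocol loses consensus if $\tau>N_\star$ or $\eta\rho\ge400p$. In particular, this holds whenever $\chi\ge404$.*

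*Proof outline.* For the delay, we hide the twisting valley behind random signs that no message can report in time. For the bandwidth, we place negative curvature on random subspaces, which regenerate disagreement faster than it can be measured. The full proof is in Appendix A.5.

## 4 Related Work

**Sparse and Delayed Averaging.** Partial averaging was analysed for fixed blocks in [2] and for random subsets in [1]. Delayed gradient averaging [7] preserves local progress during communication, and partial pulls as in (4) go back to elastic averaging [8]. The closest guarantee is for LOSCAR-SGD [4], which combines random subsets with overlap. It assumes bounded gradient second moments, has one message in flight, and needs $\eta=O(1/(L\tau))$. LACCO [9] also uses local steps of size $O(1/(L\tau))$. Theorem 2 relaxes this dependence on delay by a factor of order $\sqrt{L/\rho}$. Weak convexity was used earlier to enlarge the steps of blocking Local SGD [10]. We know of no earlier consensus limit over all protocols of the form (1).

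**Networked Control.** Sufficient bounds on transmission intervals and delays are well developed for given controllers and scheduling rules [11, 12], and the bound in [11] has an arctangent form resembling (5). Worst-case prediction across a delay is a standard idea in $H^\infty$ control [13]. The principle that the worst unobserved window determines the best causal approximation is Arveson's distance formula [14]. These ideas motivate (3), although our proof is direct. Our converses also range over the choice of measurements, and are realized by gradient steps on a fixed loss.

**Random and Cyclic Order.** Sun and Ye [15] separate cyclic from randomized coordinate descent. In our setting every coordinate takes a gradient step, only communication is scheduled, and the separation holds against all deterministic protocols. The rotation argument in Appendix A.5 is of a kind common in matrix query lower bounds [16].

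## 5 Practical Implications

We ran no experiments. The numbers below come from the formulas.

Without delay, SPARTA keeps consensus if $(1-p)(1+\eta\rho)^2<1$ and loses it if this quantity exceeds 1 (Appendix A.4). For constant steps on general smooth losses, the condition $\eta\lesssim p/(2L)$ of [1] is therefore tight, and round-robin improves it by a factor of $\pi$. The ranking reverses at $L/\rho\approx31$.

| $L/\rho$ | 1 | 10 | 100 | $10^4$ |
|---|---|---|---|---|
| Best deterministic protocol | 1.57 | 8.00 | 29.4 | 312 |
| Random subsets (SPARTA) | 0.5 | 5 | 50 | 5000 |

*Table 1: Critical learning rate in units of $p/L$, for $\tau=0$ and $p\to0$.*

For example, let $L/\rho=10^4$ and $\eta=1/L$, so that $N_\star\approx220.2$. Without delay, random subsets allow 5000-fold compression, whereas deterministic protocols allow at most 221-fold. No protocol tolerates a delay of 221 steps, even at full bandwidth.

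**Scope.** The lower bounds concern worst-case consensus. The hard losses have a steep slope and depend on the horizon, so they do not give lower bounds on the time to reach a stationary point. We do not treat momentum, pipeline staleness, Top-K selection or the boundary case $N=N_\star$.

## 6 Conclusion

For deterministic averaging, a subset size $p$ restricts the learning rate exactly as much as $1/p-1$ extra steps of delay. Randomness breaks this equivalence: sparsity then costs only the negative curvature $\rho$, while delay still costs $\sqrt{\rho L}$. The exact constant for randomized protocols remains open.

## A Theoretical Insights

### A.1 Setup and Notations

**The triangle.** Placing its vertices at $0$, $\alpha$ and $e^{\mathrm i\omega}$ gives $e^{\mathrm i\omega}-\alpha=\beta e^{\mathrm i(\pi-\gamma)}$. The law of sines gives $b_0=\alpha b_1$. By the law of cosines, every sinusoid $s_n$ of frequency $\omega$ satisfies
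$$(1+\alpha^2)s_n-\alpha(s_{n-1}+s_{n+1})=\beta^2s_n.\tag{6}$$
The same law gives $2\sin(\omega/2)=\eta\sqrt{\rho L/\alpha}$. Since $\frac12\le\alpha\le1$ and $\omega\le\frac\pi3$, we have $1\le\omega/(\eta\sqrt{\rho L})\le\sqrt2\,\pi/3$. Together with $\frac\pi3\le\gamma<\pi$, this proves (2). As $\eta\to0$ we have $\cos\gamma\to-\frac{L-\rho}{L+\rho}$, which gives (5).

**The disagreement.** Let $x^t=\Delta^t$ and $\hat x^t$ stack the deviations from the mean after and before the correction. Both are zero for $t\le0$. Admissibility makes $w\mapsto(1-\alpha)w-\eta\nabla f(w)$ a $\beta$-Lipschitz map. Subtract its value at the mean, and then centre across replicas, which is an orthogonal projection. This gives
$$\hat x^t=\alpha x^{t-1}+e^t+\xi^t,\qquad\|e^t\|\le\beta\|x^{t-1}\|,\qquad x^t=\hat x^t-c^t.\tag{7}$$
Here $e^t$ is determined by the past. The noise $\xi^t$ has conditional mean zero, and $\mathbb E\|\xi^t\|^2\le\varsigma^2:=m\eta^2\sigma^2$.

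**Test systems.** In the lower bounds, replicas 1 and 2 have deviations $\pm x^t\in\mathbb R^d$, and all others have deviation zero. The corrections (1) preserve this pattern. A *test system* is
$$\hat x^1=v,\qquad\hat x^{t+1}=(\alpha I+B_t)x^t,\qquad x^t=\hat x^t-c^t,$$
where $\|v\|\le\eta\sigma$ and each $B_t$ is symmetric with $\|B_t\|<\beta$. The data $(v,B_1,B_2,\dots)$ may be random, but must be independent of the seed.

**Lemma 1.** *For every protocol and test system, $\mathcal E_T\ge\frac{2\cdot3^{-m}}T\sum_{t\le T}\mathbb E\|x^t\|^2$.*

*Proof.* Fix $T$, the data of the test system, and $R>0$. The matrices $A_t=((1-\alpha)I-B_t)/\eta$ have spectrum in $(-\rho,L)$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $\Lambda\ge1$, put
$$F_t(y)=\tfrac12\,y^\top A_ty\ \psi\big(\Lambda^{-1}\log(\|y\|/R)\big).$$
The cutoff factor has gradient $O(1/(\Lambda\|y\|))$ and Hessian $O(1/(\Lambda\|y\|^2))$. Thus $\nabla^2F_t=\psi A_t+O(L/\Lambda)$. Choose $\Lambda$ so large that this Hessian has spectrum in $[-\rho,L]$ for all $t\le T$.

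Let $M=3Re^\Lambda$, let $u$ be a unit vector, and define
$$f(w)=-\frac M\eta\langle u,w\rangle+\frac L2\big(\langle u,w\rangle-(T+1)M\big)_+^2+\sum_{t=1}^TF_t(w-tMu).$$
The nonlinear terms have disjoint supports and $f$ is bounded below, so $f$ is admissible.

Start at $w^0=0$. Let the oracle be exact except at the origin, where its noise is uniform on $\{0,\pm v/\eta\}$. With probability at least $3^{-m}$, the first deviations are $(v,-v,0,\dots,0)$. On this event, as long as $\|x^t\|\le R$, induction shows that $\bar w^t=tMu$ and that the deviations follow the test system. Let $R\to\infty$, apply monotone convergence, and average over the data. ∎

We also use the following fact. For $x\ne0$ and any $q$, a scaled reflection gives a symmetric $B$ with $Bx=q$ and $\|B\|=\|q\|/\|x\|$.

### A.2 Round-Robin Averaging Keeps Consensus

Assume $N<N_\star$, so that $b_{\min}:=\min_{0\le n\le N+1}b_n>0$.

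**Lemma 2.** *Under (3), the inputs $q^t=\hat x^t-\alpha x^{t-1}$ satisfy, for every $T$,*
$$\sum_{t\le T}\|q^t\|^2\ge\tilde\beta^2\sum_{t\le T}\|x^t\|^2,\qquad\tilde\beta^2=\beta^2+\frac{\alpha b_{\min}^2}{(N+1)^2}.$$

*Proof.* It suffices to treat one coordinate of one replica. For $s\ge1$, let $\delta(s)$ be $\tau$ plus the first step $\ge s$ at which this coordinate is sent. Then $\delta$ is nondecreasing and $0\le\delta(s)-s\le N$. Define the waves
$$\hat X_s(t)=b_{\delta(s)-t}\,\mathbf 1[s\le t\le\delta(s)],\qquad X_s(t)=b_{\delta(s)-t}\,\mathbf 1[s\le t<\delta(s)],$$
and their inputs $Q_s(t)=\hat X_s(t)-\alpha X_s(t-1)$.

*Expansion.* Since $\hat X_s(s)>0$, there are unique numbers $\zeta_s$ with $\hat x^t=\sum_s\zeta_s\hat X_s(t)$. We claim that
$$\nu^t=b_\tau\sum_{s:\,\delta(s)=t+\tau}\zeta_s.$$
Both sides vanish if the coordinate is not sent at step $t$. If it is sent, every wave present at $t$ has $\delta(s)=t+\tau-n$ for some $0\le n\le\tau$. By induction, the waves with a given $n\ge1$ contribute $b_{\tau-n}\nu^{t-n}/b_\tau$ to $\hat x^t$. Rule (3) subtracts exactly these terms, which proves the claim.

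Hence $c^t=b_0\sum_{\delta(s)=t}\zeta_s$. It follows that $x^t=\sum_s\zeta_sX_s(t)$ and $q^t=\sum_s\zeta_sQ_s(t)$.

*Energy identity.* For $s\le s'\le T$, we show that
$$\sum_{t\le T}\big(Q_sQ_{s'}-\beta^2X_sX_{s'}\big)(t)=\alpha\,b_{\delta(s)-s}\,b_{\delta(s)-s+1}\mathbf 1[s=s']+\mu_sX_s(T)X_{s'}(T),\tag{8}$$
where $\mu_s=\alpha(b_{n-1}/b_n-\alpha)$ with $n=\max\{\delta(s)-T,1\}$.

If $\delta(s)=s$, then $X_s=0$ and $Q_s(t)=b_0\mathbf 1[t=s]$, so (8) follows from $b_0=\alpha b_1$.

If $\delta(s)>s$, the same relation gives $Q_s(t)=0$ for $t\ge\delta(s)$. For $t<\delta(s)\le\delta(s')$, we have $Q_{s'}(t)=X_{s'}(t)-\alpha X_{s'}(t-1)$. Summation by parts therefore gives
$$\sum_{t\le T}Q_s(t)Q_{s'}(t)=\sum_{t=s}^T\big(Q_s(t)-\alpha Q_s(t+1)\big)X_{s'}(t)+\alpha Q_s(T+1)X_{s'}(T).$$
By (6), the bracket equals $\beta^2X_s(t)+\alpha b_{\delta(s)-s+1}\mathbf 1[t=s]$. Also $\alpha Q_s(T+1)=\mu_sX_s(T)$. This proves (8).

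*Positivity.* The ratio $b_{n-1}/b_n=\cos\omega+\sin\omega\cot(\gamma-(n-1)\omega)$ equals $\alpha$ at $n=1$ and increases for $n\le N+1$. So $\mu_s$ is nonnegative and nondecreasing in $s$, and the matrix $(\mu_{\min(s,s')})$ is positive semidefinite. Now (8) yields
$$\sum_{t\le T}\big((q^t)^2-\beta^2(x^t)^2\big)\ge\alpha b_{\min}^2\sum_{s\le T}\zeta_s^2.$$
Finally, $|x^t|\le\sum_{s=t-N}^t|\zeta_s|$ implies $\sum_{t\le T}(x^t)^2\le(N+1)^2\sum_{s\le T}\zeta_s^2$. ∎

**Proof of the first part of Theorem 1.** Let $S=\sum_{t\le T}\mathbb E\|x^t\|^2$, which is finite by (7). Lemma 2, (7) and Minkowski's inequality give $\tilde\beta\sqrt S\le\beta\sqrt S+\varsigma\sqrt T$. Hence $\mathcal E_T\le\varsigma^2/(\tilde\beta-\beta)^2$. ∎

### A.3 Deterministic Protocols Lose Consensus beyond the Critical Window

Let $n=\lfloor N_\star\rfloor+1$, $Y_j=\sin j\omega$ and $E_j=Y_j-\alpha Y_{j-1}$.

**Lemma 3.** *There is $r>1$ such that $\sum_{j=1}^nE_j^2r^{2-2j}<\beta^2\sum_{j=1}^nY_j^2r^{-2j}$.*

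*Proof.* We have $E_{n+1}=\operatorname{Im}\big(e^{\mathrm in\omega}(e^{\mathrm i\omega}-\alpha)\big)=\beta\sin(\gamma-n\omega)$. Summation by parts and (6) give
$$\sum_{j=1}^n(E_j^2-\beta^2Y_j^2)=\alpha E_{n+1}Y_n=\alpha\beta\sin(\gamma-n\omega)\sin n\omega.$$
This is negative because $\gamma<n\omega\le\gamma+\omega<\pi$. So the inequality holds at $r=1$, and by continuity for some $r>1$. ∎

Fix this $r$, and put $\epsilon=\eta\sigma/\sqrt n$.

**Proof of the second part of Theorem 1.** Here $n\le N$. We first drive the protocol by freely chosen inputs, $\hat x^t=\alpha x^{t-1}+q^t$, and then realize them by a test system.

For $s\ge1-n$, *wave $s$* with direction $z_s\in\mathbb R^d$ supplies the input $E_{t-s}z_s$ at the steps $\max(s,0)<t\le s+n$, except that at $t=1$ it supplies $Y_{1-s}z_s$. We add the waves in increasing order of $s$. Given the run containing only the earlier waves, choose $z_s$ of norm $\epsilon r^s$ orthogonal to:

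1. the rows of $C_t$ in that run, for $\max(s,0)<t<s+H$;
2. the vectors $x^t$ in that run, for $\max(s,0)<t\le s+n$;
3. the previous $n-1$ directions.

These are at most $(H-1)k+2n-1<d$ conditions, so a choice exists.

Adding wave $s$ changes no discrepancy at any step $t<s+H$. Indeed, if the earlier discrepancies are unchanged, then so are the earlier corrections and the definition of message $t$. The iterates then change only by multiples of $z_s$, which $C_t$ annihilates by condition 1.

The corrections are therefore unchanged through step $s+H-1+\tau\ge s+n$. So wave $s$ adds exactly $Y_{t-s}z_s$ to $x^t$ for $\max(s,0)<t\le s+n$, and nothing earlier.

Now consider the run with all waves, and let $t\ge1$. Apply condition 2 and Pythagoras successively to the waves $t-n,\dots,t-1$, and apply condition 3 to the input. This gives
$$\|x^t\|^2\ge\epsilon^2r^{2t}\sum_{j=1}^nY_j^2r^{-2j},\qquad\|q^{t+1}\|^2=\epsilon^2r^{2t}\sum_{j=1}^nE_j^2r^{2-2j}.$$
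By Lemma 3, $\|q^{t+1}\|<\beta\|x^t\|$. Hence $q^{t+1}=B_tx^t$ for a symmetric $B_t$ with $\|B_t\|<\beta$. Also $\|q^1\|\le\eta\sigma$. This run is a test system that grows exponentially, and Lemma 1 completes the proof. ∎

### A.4 Random Averaging Keeps Consensus

**Proof of Theorem 2.** Put $\theta=1/K$ and $\kappa=H/K$. Then
$$\theta\le\kappa\le\tfrac12,\qquad\theta\tau\le\tfrac16,\qquad\theta\eta L\tau^2\le\tfrac16,\qquad8\eta\rho\le\theta.\tag{9}$$
The last inequality holds because $8\eta\rho K\le48\chi+48\chi^2<1$.

*Local step.* Let $u^t=(\alpha-1)x^{t-1}+e^t$, and abbreviate $x=x^{t-1}$ and $u=u^t$. By (7),
$$\|u\|^2+\eta(L-\rho)\langle x,u\rangle\le\eta^2\rho L\|x\|^2,\qquad\langle x,u\rangle\le\eta\rho\|x\|^2.$$
Adding $\eta\rho$ times the second inequality to the first gives $\langle x,u\rangle\le2\eta\rho\|x\|^2-\|u\|^2/(\eta L)$. Since $\eta L\le1$,
$$\mathbb E\|\hat x^t\|^2\le(1+4\eta\rho)\,\mathbb E\|x^{t-1}\|^2-\frac{\mathbb E\|u^t\|^2}{\eta L}+\varsigma^2.\tag{10}$$

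*Correction.* We have $c^t=\kappa\Pi_{t-\tau}\hat x^{t-\tau}$, and $\Pi_{t-\tau}$ is independent of all iterates up to and including $\hat x^t$. Given these iterates, $c^t$ has mean $\theta\hat x^{t-\tau}$ and second moment $\theta\kappa\|\hat x^{t-\tau}\|^2$. Therefore
$$\mathbb E\|x^t\|^2=\mathbb E\big[(1-\theta)\|\hat x^t\|^2-\theta(1-\kappa)\|\hat x^{t-\tau}\|^2+\theta\|\hat x^t-\hat x^{t-\tau}\|^2\big].\tag{11}$$

*Movement during the delay.* With sums over $t-\tau<s\le t$,
$$\hat x^t-\hat x^{t-\tau}=\sum_su^s-\theta\sum_s\hat x^{s-1-\tau}+\sum_s\big(\xi^s-(c^{s-1}-\theta\hat x^{s-1-\tau})\big).$$
Reveal each subset only when its average returns. The noise terms and the centred corrections in the last sum are then orthogonal martingale differences. Let $S$, $U$ and $W$ be the sums over $t\le T$ of $\mathbb E\|x^t\|^2$, $\mathbb E\|u^t\|^2$ and $\mathbb E\|\hat x^{t-\tau}\|^2$. Cauchy–Schwarz gives
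$$\sum_{t\le T}\mathbb E\|\hat x^t-\hat x^{t-\tau}\|^2\le3\tau^2U+3(\theta^2\tau^2+\theta\kappa\tau)W+3\tau\varsigma^2T.$$

Sum (11) over $t$, and insert this bound and (10):
$$\begin{aligned}S\le{}&(1-\theta)(1+4\eta\rho)S-\Big(\frac{1-\theta}{\eta L}-3\theta\tau^2\Big)U\\&-\theta\big(1-\kappa-3\theta^2\tau^2-3\theta\kappa\tau\big)W+(1+3\theta\tau)\varsigma^2T.\end{aligned}$$
By (9), the terms in $U$ and $W$ are nonpositive, and $S\le(1-\theta/2)S+\frac32\varsigma^2T$. Thus $S\le3K\varsigma^2T$.

*Convergence.* The mean satisfies $\bar w^{t+1}=\bar w^t-\frac\eta m\sum_ig_i^t$. Smoothness and $\eta L\le1$ give
$$\mathbb Ef(\bar w^{t+1})\le\mathbb E\Big[f(\bar w^t)-\frac\eta2\|\nabla f(\bar w^t)\|^2+\frac\eta2\Big\|\nabla f(\bar w^t)-\frac1m\sum_i\nabla f(w_i^t)\Big\|^2\Big]+\frac{\eta^2L\sigma^2}{2m}.$$
The last squared norm is at most $L^2\|x^t\|^2/m$. Summing over $t<T$ and using the bound on $S$ proves the theorem. ∎

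**The threshold for SPARTA.** With $\tau=0$ and the delta rule, $\mathbb E\|x^t\|^2=(1-p)\mathbb E\|\hat x^t\|^2$. By (7), $\mathbb E\|\hat x^t\|^2\le(1+\eta\rho)^2\mathbb E\|x^{t-1}\|^2+\varsigma^2$. This proves the sufficient condition in Section 5. For the converse, apply Lemma 1 with $\alpha I+B_t=(1+\eta\rho')I$, where $\rho'<\rho$ is close to $\rho$.

### A.5 Randomized Protocols Lose Consensus beyond the Limit

**Proof of Theorem 3.** If $\chi\ge404$ and $\eta\rho<400p$, then $\eta\tau\sqrt{\rho L}>4$, so $\tau>N_\star$ by (2). It remains to give an exponentially growing test system in each of the two cases. We may assume that all $x^t$ have finite second moments, since otherwise Lemma 1 already applies.

**Case 1: $\tau>N_\star$.** Use $n,r,\epsilon$ from Appendix A.3, so that $n\le\tau<d$. Let $\varepsilon_s$, for $s\ge1-n$, be independent fair signs. Let $z_s$ be $\varepsilon_s$ times the standard basis vector numbered $s\bmod(n+1)$. The matrix $Z_t=(z_t,\dots,z_{t-n})$ has orthonormal columns. Define two vectors indexed by $0,\dots,n$:
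$$y=(0,\,Y_1r^{-1},\dots,Y_nr^{-n}),\qquad y'=(E_1,\,E_2r^{-1},\dots,E_nr^{1-n},\,0).$$
By Lemma 3, there is a symmetric $B$ with $By=y'$ and $\|B\|<\beta$. Take $v=\epsilon rZ_1y$, which has norm at most $\eta\sigma$, and $B_t=Z_tBZ_t^\top$. We claim that
$$\mathbb E[Z_t^\top x^t]=\epsilon r^ty.$$

This holds at $t=1$, because $c^1=0$. Suppose it holds at $t$. Entry $0$ of $\mathbb E[Z_{t+1}^\top x^{t+1}]$ vanishes, since $x^{t+1}$ is independent of $\varepsilon_{t+1}$.

The correction $c^{t+1}$ depends only on the seed and the signs $\varepsilon_s$ with $s\le t-\tau$. Hence $\mathbb E\langle z_{t+1-j},c^{t+1}\rangle=0$ for $1\le j\le n$. Entry $j$ therefore equals entry $j-1$ of $\epsilon r^t(\alpha y+y')$, which is $\epsilon r^{t+1-j}Y_j$. This proves the claim.

Jensen's inequality now gives $\mathbb E\|x^t\|^2\ge\epsilon^2r^{2t}\|y\|^2$.

**Case 2: $\eta\rho\ge400p$.** Here $d\ge H\ge400$. Let $\ell=\lfloor H/48\rfloor$, so that $\Gamma:=(1+\eta\rho/2)^\ell\ge4$.

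Phase $0$ is step 1, with $v$ uniform on the sphere of radius $\eta\sigma$. Each phase $j\ge1$ consists of the next $\ell$ steps and uses $\alpha I+B_t=I+\frac{\eta\rho}2P_j$. The $P_j$ are independent, uniformly random orthogonal projections of rank $\lfloor d/2\rfloor$. Note that $\|B_t\|\le\eta L/2<\beta$.

Let $x_j$ be the state at the end of phase $j$, with $x_{-1}=0$. Let $R_j$ be the span of the rows of all $C_t$ and of all corrections in phase $j$. Put
$$V_j=R_j+\mathbb Rx_{j-1},\qquad V_j'=(V_j+R_{j+1})+P_{j+1}(V_j+R_{j+1}).$$
Since $1+\ell(k+1)\le3\ell k\le d/16$, we have $\dim V_j'\le d/4$. Let $h_j$ and $h_j'$ be the components of $x_j$ orthogonal to $V_j$ and to $V_j'$.

*Step 1: the unmeasured part is isotropic.* Call $P_j$ the input of phase $j$, or $v$ if $j=0$. An orthogonal map $O$ acts on it by $P_j\mapsto OP_jO^\top$, or by $v\mapsto Ov$. Condition on the seed and on the inputs of all other phases.

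Reveal the discrepancies of phases $j$ and $j+1$ in order, while maintaining a subspace $V$, initially $\mathbb Rx_{j-1}$. Add the rows of $C_t$ just before discrepancy $t$ is revealed, and add $c^t$ just after. Throughout phase $j+1$, also close $V$ under $P_{j+1}$. Every added vector is determined by what has already been revealed. At the ends of the two phases, $V$ equals $V_j$ and $V_j'$.

We show that the conditional law of the input stays invariant under all orthogonal maps $O$ that fix $V$ pointwise. This is true initially, and enlarging $V$ preserves it.

Consider the next discrepancy as a function of the input, with the earlier corrections held at their revealed values. Applying $O$ to the input replaces each iterate $x$ of phase $j$ by $Ox$, a change that lies in $V^\perp$. During phase $j+1$, the space $V^\perp$ is $P_{j+1}$-invariant, so the later iterates also change only within $V^\perp$. The rows of $C_t$ lie in $V$, so the discrepancy is unchanged. Conditioning on an invariant function preserves invariance, which completes the induction.

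*Step 2: most of it stays unmeasured.* After phase $j$, Step 1 shows that the component of $x_j$ in $V^\perp$ is conditionally rotation invariant. The expectation of its squared norm divided by $\dim V^\perp$ is therefore unchanged when $V$ is enlarged or a discrepancy is revealed. Since $\frac{3d}4\le\dim V^\perp\le d$,
$$\mathbb E\|h_j'\|^2\ge\tfrac34\,\mathbb E\|h_j\|^2.$$
The same argument, applied to $v$ during phase $0$, gives $\mathbb E\|h_0\|^2\ge\frac34\eta^2\sigma^2$.

*Step 3: it regenerates.* Write $P=P_{j+1}$ and $h=h_j'$. The space $V_j'$ is $P$-invariant and contains all corrections of phase $j+1$. So the component of $x_{j+1}$ orthogonal to $V_j'$ is $h+(\Gamma-1)Ph$. Since $V_{j+1}\subseteq V_j'+\mathbb Rh$,
$$\|h_{j+1}\|^2\ge(\Gamma-1)^2\,\|h\|^2\,\phi(1-\phi),\qquad\phi=\|Ph\|^2/\|h\|^2,$$
where the right side is read as zero if $h=0$.

Let $d_1,d_2\le\lceil d/2\rceil$ be the dimensions of the two eigenspaces of $P$ within $(V_j')^\perp$. Then $d_1+d_2\ge3d/4\ge300$. By Step 1, given the revealed data and $\|h\|>0$, the variable $\phi$ has law $\mathrm{Beta}(d_1/2,d_2/2)$. Thus $\phi(1-\phi)$ has conditional mean
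$$\frac{d_1d_2}{(d_1+d_2)(d_1+d_2+2)}\ge0.33\cdot0.67\cdot\frac{300}{302}>\frac15.$$

Combining the steps gives
$$\mathbb E\|h_{j+1}\|^2\ge9\cdot\tfrac15\cdot\tfrac34\,\mathbb E\|h_j\|^2=\tfrac{27}{20}\,\mathbb E\|h_j\|^2.$$
Since $\|x_j\|\ge\|h_j\|$, the test system grows exponentially. Lemma 1 completes the proof in both cases. ∎
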